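\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\grad}{\nabla\mathcal J}

\begin{document}

\title{The Exact Worst-Case Averaging Rate of Symmetric Approximate Finite-Time Consensus, with Limits for Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for learning with an approximate finite-time consensus sequence are stated in terms of its length $\tau$ and its error $\epsilon$. We ask how much any algorithm can extract from these two numbers. For symmetric, nonexpansive combination matrices and $\tau\ge3$, the optimal averaging error after $n$ periods, in the worst case over networks of all sizes, lies between $\lambda^n$ and $15\lambda^n$. Here $\lambda\in(0,1)$ solves $\epsilon=(\lambda+\lambda^{\tau-2})/(1+\lambda^{\tau-1})$. The lower bound allows unlimited messages over the active links, while the upper bound uses two combination steps per iteration, as gradient tracking does. We then bound the optimal convergence exponent for smooth, strongly convex local costs of condition number $\kappa$, among fixed-coefficient methods with exact gradient and resolvent steps. These two bounds do not coincide, but both are asymptotic to $\ln(1/\lambda)/\sqrt\kappa$ per period as $\tau\to\infty$ and $\epsilon\to1$. At $\tau=15$ and $\epsilon=0.6$ they differ by less than $3\%$ for every $\kappa$.
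\end{abstract}

\section{Introduction and Related Work}

Suppose that $K$ agents seek the minimizer $w^o\in\mathbb R^M$ of $J(w)=\frac1K\sum_kJ_k(w)$, where agent $k$ holds $J_k$. They communicate by cycling through combination matrices $A_1,\dots,A_\tau$, one per iteration. We call one cycle a \emph{period}. The matrices form an approximate finite-time consensus (FTC) sequence with error at most $\epsilon$ if:
\begin{align}\label{eq:eps}
P\triangleq A_\tau\cdots A_1,\qquad \bigl\|P-\tfrac1K\one\one\tr\bigr\|\le\epsilon .
\end{align}

Gradient tracking with exact sequences ($\epsilon=0$) was analyzed in~\cite{nguyen}. Fainman and Vlaski~\cite{source} studied the Aug-DGM algorithm~\cite{augdgm} for $\epsilon<3/5$. Their bounds are governed by $\tau/(1-\epsilon)$, and they suggest accepting a larger $\epsilon$ in return for a shorter sequence. The same ratio appears in the later analyses~\cite{journal,alghunaim}. Accelerated gradient tracking with multiple consensus steps~\cite{lilin} needs $\mathcal O(\tau\sqrt\kappa/(1-\epsilon))$ iterations per digit of accuracy. None of these works gives a lower bound in terms of $(\tau,\epsilon)$.

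Optimality results are available under other descriptions of the network. For one symmetric matrix, Chebyshev iteration~\cite{golub} is the optimal polynomial averaging scheme, and it leads to order-optimal learning~\cite{scaman}. This acceleration is lost when the matrices vary arbitrarily~\cite{kovalev}. Slowly varying networks are treated in~\cite{metelev,wave}. These works measure connectivity one matrix at a time, whereas every matrix in an FTC sequence may be disconnected.

In this work we show that, for symmetric nonexpansive sequences with $\tau\ge3$, the optimal worst-case averaging factor per period is exactly $\lambda_{\tau-2}$, where $\lambda_r\in(0,1)$ is defined by:
\begin{align}\label{eq:lambda}
\epsilon=\frac{\lambda_r+\lambda_r^{\,r}}{1+\lambda_r^{\,r+1}},
\qquad\text{equivalently}\qquad
\frac{1-\lambda_r}{1+\lambda_r}\cdot\frac{1-\lambda_r^{\,r}}{1+\lambda_r^{\,r}}=\frac{1-\epsilon}{1+\epsilon}.
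\end{align}
The second form shows that the root is unique. It equals the Chebyshev factor when $r=1$ and increases to $\epsilon$ as $r\to\infty$. We also obtain upper and lower bounds for strongly convex learning with fixed-coefficient methods. Their leading constants agree as $\tau\to\infty$ and $\epsilon\to1$.

\section{Analysis}

Throughout, $\tau\ge3$, $0<\epsilon<1$, $d\triangleq\tau-2$ and $\lambda\triangleq\lambda_d$. The index of $A_i$ is read modulo $\tau$. We write $\mathcal A_i=A_i\otimes I_M$ and let $\grad$ stack the local gradients.

\subsection{Overview}

Applying $P$ takes one period. Applying $P\tr$ takes much longer, because its factors arrive in the wrong order, but several such products can be in progress at once. Section~\ref{sec:cons} builds a momentum recursion from a fresh $P$ and a delayed $P\tr$, together with a network on which its rate cannot be improved. Section~\ref{sec:learn} carries both ideas over to learning.

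Several tools are borrowed. The energy identity in Lemma~\ref{lem:rec} is the unitary dilation of a contraction~\cite{halmos} in different coordinates. The learning algorithm combines Peaceman--Rachford splitting~\cite{giselsson} with the feedback view of optimization methods~\cite{lessard}. Our class of methods follows the oblivious model of~\cite{arjevani}, and the product network uses the tensorization of maximal correlation~\cite{witsenhausen}.

\subsection{Assumptions}

\begin{assumption}[Combination matrices]\label{as:mat}
Each $A_i$ is symmetric, with $A_i\one=\one$ and $\|A_i\|\le1$, and~\eqref{eq:eps} holds.
\end{assumption}

This follows~\cite{journal}, and $K$ is arbitrary. Our upper bounds allow negative weights. Our lower bounds use only nonnegative ones.

In an \emph{averaging protocol}, agent $k$ starts with a number $x_k$ and estimates the mean $\bar x$. During iteration $i$, any number of messages may cross the active links, which are the pairs with $[A_i]_{k\ell}\ne0$. Protocols are deterministic, but they may be nonlinear and may depend on the whole sequence. The error of a protocol after $n$ periods is the least $E$ for which its output $\widehat x$ satisfies $\|\widehat x-\bar x\one\|\le E\|x-\bar x\one\|$ for all $x$. Let $E_n^{\rm av}$ be the infimum of this error over protocols, in the worst case over Assumption~\ref{as:mat}.

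\begin{assumption}[Costs]\label{as:cost}
Each $J_k$ is $\nu$-strongly convex and has a $\delta$-Lipschitz gradient, which is evaluated exactly. We set:
\begin{align*}
\kappa=\frac\delta\nu,\qquad \gamma=\frac1{\sqrt{\nu\delta}},\qquad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{align*}
\end{assumption}

A \emph{fixed-coefficient method} starts from $0\in\mathbb R^{KM}$ and executes a finite list of instructions in each iteration $i$. An instruction either combines earlier vectors linearly, or applies to one of them $\mathcal A_i$, $\grad$, or a local resolvent $(I+c\grad)^{-1}$ with $c>-1/\delta$. The lists and their scalars may depend only on $\tau,\epsilon,\nu,\delta$ and the horizon $n$. Aug-DGM, tuned from these parameters, is an example. The error of an output $\mathrm{col}\{w_k\}$ after $n$ periods is:
\begin{align}\label{eq:err}
\left(\frac{\sum_k\|w_k-w^o\|^2}{K\|w^o\|^2+\gamma^2\sum_k\|\nabla J_k(w^o)\|^2}\right)^{1/2}.
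\end{align}
Let $E_n^{\rm opt}$ be the infimum over methods of the supremum of~\eqref{eq:err} over all $K$, $M$ and all instances that satisfy both assumptions and have a nonzero denominator.

\subsection{Consensus Error}\label{sec:cons}

We first construct the hard network. Take nonnegative integers with $N_0\ge1$ and $N_{t+1}\le\lambda^2N_t$. For each $t\ge0$ create $N_t$ disjoint \emph{tracks} with top $t$. Such a track has one agent at each \emph{level} from $\max(0,t-d)$ to $t$. Level $h$ therefore contains $m_h=N_h+\dots+N_{h+d}$ agents.

Let $A_1=A_\tau$ average within each level. For $j=1,\dots,d$, let $A_{j+1}$ swap the values at levels $t-j+1$ and $t-j$ in every track with top $t\ge j$, and fix all other values. These matrices are symmetric, nonnegative and doubly stochastic.

Let $\mathcal I_0$ be level $0$. Let $\mathcal I_i$ consist of $\mathcal I_{i-1}$ and all agents joined to it by a path of links active in iteration $i$.

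\begin{lemma}[Slow network]\label{lem:net}
This sequence satisfies~\eqref{eq:eps}, and $\mathcal I_{n\tau}$ contains no agent above level $n$.
\end{lemma}
\begin{IEEEproof}
The first and last iterations of a period do not connect different levels. Between them the tracks are isolated, and the link $(h+1,h+2)$ of a track is used before the link $(h,h+1)$. The highest level reached thus grows by at most one per period.

The permutation $R=A_{d+1}\cdots A_2$ sends the top value of each track to its bottom and raises every other value by one level. Let $u$ and $v$ be constant on levels, with values $u_h$ and $v_h$, and suppose $u_0=0$. Then:
\begin{align*}
u\tr Rv=\sum_{h\ge0}(m_h-N_h)u_{h+1}v_h+\sum_{h\ge1}N_{h+d}\,u_hv_{h+d}.
\end{align*}
Use $2|ab|\le\lambda a^2+\lambda^{-1}b^2$ in the first sum and $2|ab|\le\lambda^{-d}a^2+\lambda^db^2$ in the second. Note that $m_{h-1}-N_{h-1}=m_h-N_{h+d}$. In the resulting bound on $2|u\tr Rv|$, the coefficients of $v_h^2$ and $u_h^2$ are at most:
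\begin{align*}
\lambda^{-1}(m_h-N_h)+\lambda^dN_h
\qquad\text{and}\qquad
\lambda(m_h-N_{h+d})+\lambda^{-d}N_{h+d}.
\end{align*}
With $S=\sum_{j=0}^d\lambda^{2j}$, the decay of $N_t$ gives $N_h\ge m_h/S$ and $N_{h+d}\le\lambda^{2d}m_h/S$. Both coefficients are therefore at most:
\begin{align*}
m_h\,\frac{(\lambda+\lambda^3+\dots+\lambda^{2d-1})+\lambda^d}{S}
=m_h\,\frac{(\lambda+\lambda^d)(1-\lambda^{d+1})}{1-\lambda^{2d+2}}=\epsilon\,m_h.
\end{align*}
Hence $2|u\tr Rv|\le\epsilon(\|u\|^2+\|v\|^2)$.

Since $P=A_1RA_1$, it follows that $\|P\tr u\|\le\epsilon\|u\|$ on the hyperplane of vectors that sum to zero over level $0$. So $P$ has at most one singular value above $\epsilon$. Its singular values are $1$ together with those of its restriction to $\one^\perp$, which proves~\eqref{eq:eps}.
\end{IEEEproof}

We choose $N_1=N$ and $N_{t+1}=\lfloor\lambda^2N_t\rfloor$ for $t\ge1$, and let $N\to\infty$. Let $K_h$ count the agents at levels $h$ and above. Dominated convergence gives $K_h/N\to S\lambda^{2h-2}/(1-\lambda^2)$ for $h\ge1$. Two choices of $N_0$ will be used:
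\begin{align}
N_0=N^2:&\qquad K_1/K\to0,\quad K_{n+1}/K_1\to\lambda^{2n};\label{eq:heavy}\\
N_0=\lceil N/\lambda^2\rceil:&\qquad m_0/K\to1-\lambda^2,\quad K_{n+1}/K\to\lambda^{2n+2}.\label{eq:light}
\end{align}

Both of our algorithms use the following communication schedule.

\begin{lemma}[Pipelining]\label{lem:pipe}
Let $q_0,q_1,\dots$ and $p_1,p_2,\dots$ be network vectors, with $p_n=0$ for $n\le0$. Suppose that $p_n$ can be formed locally once $Pq_j$ ($j<n$) and $P\tr p_j$ ($j<n-d$) are known, and that $q_n$ can be formed once $P\tr p_{n-d}$ is also known. Then two consecutive combination steps per iteration deliver $Pq_{n-1}$ by the end of period $n$, for every $n\ge1$.
\end{lemma}
\begin{IEEEproof}
The forward steps of period $n$ apply $A_1,\dots,A_\tau$ to $q_{n-1}$. The backward steps apply $A_{\tau-j}$ to the running image of $p_n$ in period $n+j$, for $j=0,\dots,\tau-1$. Each iteration thus contains one step of each kind. By symmetry, the backward steps produce $P\tr p_n$ in the first iteration of period $n+d+1$.

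In the first iteration of a period, take the backward step first, so that $q_{n+d}$ is ready for its forward step. In the last iteration, take the forward step first, so that $p_n$ is ready for its backward step.
\end{IEEEproof}

To define the averaging recursion, put $B=P/\epsilon$ and:
\begin{align*}
s=\frac{\lambda^{-1}-\lambda}{\lambda^{-d}-\lambda^d},\qquad
\alpha_n=\frac{\lambda^{-n}+\lambda^n}2,\qquad
\beta_n=\frac{1+s}2\cdot\frac{\lambda^{-n}-\lambda^{n+d+1}}{1-\lambda^{d+1}}.
\end{align*}
Note that $1/s=\sum_{j=0}^{d-1}\lambda^{d-1-2j}\ge d$. Start with $q_n=\beta_nP^nx$ for $0\le n\le d$ and $v_n=\alpha_nP^nx$ for $0\le n\le d+1$, and iterate:
\begin{subequations}\label{eq:rec}
\begin{align}
p_n&=sv_n+Bq_{n-1}, && n\ge1,\\
q_n&=(1-s^2)v_n+(1+s)B\tr p_{n-d}-sq_{n-d-1}, && n\ge d+1,\\
v_{n+1}&=Bq_n-p_{n-d}, && n\ge d+1.
\end{align}
\end{subequations}
By Lemma~\ref{lem:pipe}, the estimate $v_n/\alpha_n$ is available after $n$ periods.

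\begin{lemma}[Accelerated averaging]\label{lem:rec}
Under Assumption~\ref{as:mat}, $\|v_n/\alpha_n-\bar x\one\|\le15\lambda^n\|x-\bar x\one\|$.
\end{lemma}
\begin{IEEEproof}
By linearity, we may treat $x=\one$ and $x\perp\one$ separately.

\emph{The case $x=\one$.} Here $B$ and $B\tr$ act as $1/\epsilon$. By the choice of $s$, the function $z^{-1}+sz^d$ has the same value $c$ at $z=\lambda$ and $z=1/\lambda$. Therefore:
\begin{align*}
c(\lambda+\lambda^d)=\lambda(\lambda^{-1}+s\lambda^d)+\lambda^d(\lambda+s\lambda^{-d})=(1+s)(1+\lambda^{d+1}),
\end{align*}
so that $c=(1+s)/\epsilon$. For $z=\lambda^{\pm1}$ and $t=z^{d+1}$, this gives:
\begin{align}\label{eq:ids}
\frac z\epsilon=\frac{1+st}{1+s},\qquad \frac{z^d}\epsilon=\frac{s+t}{1+s}.
\end{align}
Substitute $p_n=q_n=z^{-n}$ and $v_n=\frac{1-t}{1+s}z^{-n}$ into~\eqref{eq:rec}. The three equations become the identities:
\begin{align*}
1=\frac{s(1-t)+1+st}{1+s},\qquad 1=(1-s)(1-t)+s+t-st,\qquad \frac{1-t}{1+s}=\frac{1+st}{1+s}-t.
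\end{align*}
The sequences $v_n=\alpha_n$ and $p_n=q_n=\beta_n$ form a linear combination of these two solutions and match the initialization. The estimate is thus exactly $\one$.

\emph{The case $x\perp\one$.} All iterates lie in $\one^\perp$, where $\|B\|\le1$. Define:
\begin{align*}
e_n&=s^2\|v_n\|^2+\|q_{n-1}\|^2-\|Bq_{n-1}\|^2\ \ge\ s^2\|v_n\|^2,\\
\Phi(p,q)&=\|p-Bq\|^2+\|q\|^2-\|Bq\|^2=\|q-B\tr p\|^2+\|p\|^2-\|B\tr p\|^2 .
\end{align*}
For $n\ge d+1$, the first form of $\Phi$ gives:
\begin{align*}
\Phi(p_{n-d},q_n)=e_{n+1}+(1-s^2)\|v_{n+1}\|^2,\qquad \Phi(p_{n-d},q_{n-d-1})=e_{n-d}.
\end{align*}
Let $r=B\tr p_{n-d}-q_{n-d-1}$. By the second form, the difference of these two quantities is $\|(1-s^2)v_n+sr\|^2-\|r\|^2$. By Cauchy--Schwarz, this is at most $(1-s^2)\|v_n\|^2$. Consequently
\begin{align*}
V_n=(1-s^2)\|v_n\|^2+\sum_{j=n-d}^ne_j
\end{align*}
is nonincreasing for $n\ge d+1$, and $V_n\ge\|v_n\|^2$.

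It remains to bound $V_{d+1}$. From~\eqref{eq:ids}, $\epsilon/\lambda\le1+s\le1+1/d$, and $(1+1/d)^{d+1}\le4$. Hence $\alpha_j\epsilon^j\le4$ for $j\le d+1$. Likewise $\beta_j\epsilon^j\le6$ for $j\le d$, because $1-\lambda^{2j+d+1}\le3(1-\lambda^{d+1})$. Therefore:
\begin{align*}
V_{d+1}\le16\|B^{d+1}x\|^2+16s^2d\,\|x\|^2+36\sum_{j=0}^d\bigl(\|B^jx\|^2-\|B^{j+1}x\|^2\bigr)\le52\|x\|^2 .
\end{align*}
Since $\alpha_n\ge\lambda^{-n}/2$ and $2\sqrt{52}<15$, the claim holds for $n\ge d+1$. For smaller $n$, the error is at most $\epsilon^n\|x\|\le4\lambda^n\|x\|$.
\end{IEEEproof}

\begin{theorem}[Exact averaging rate]\label{thm:av}
For all $\tau\ge3$, $0<\epsilon<1$ and $n\ge1$:
\begin{align*}
\lambda_{\tau-2}^{\,n}\ \le\ E_n^{\rm av}\ \le\ 15\,\lambda_{\tau-2}^{\,n}.
\end{align*}
The upper bound is met by a linear protocol that depends only on $(\tau,\epsilon)$ and takes two combination steps per iteration.
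\end{theorem}
\begin{IEEEproof}
The upper bound is Lemma~\ref{lem:rec}. For the lower bound, use the network of Lemma~\ref{lem:net} with~\eqref{eq:heavy}, and let $x$ be the indicator of level $0$. Then $\bar x=1-K_1/K$ and $\|x-\bar x\one\|^2=\bar xK_1$.

For $n$ periods, the agents above level $n$ cannot distinguish $x$ from the zero input. On that input, a protocol with finite error $E$ must output zero. Thus $E^2\ge\bar xK_{n+1}/K_1$, which tends to $\lambda^{2n}$.
\end{IEEEproof}

\subsection{Learning Error}\label{sec:learn}

We will use the following bounds, which hold for $0<c<1$ by the convexity of $\operatorname{artanh}$ on $[0,1)$:
\begin{align}\label{eq:tanh}
\frac2{\sqrt\kappa}\,\frac{1-c}{1+c}\ \le\ \ln\frac{1+c\theta}{c+\theta}=2\operatorname{artanh}\Bigl(\frac1{\sqrt\kappa}\,\frac{1-c}{1+c}\Bigr)\ \le\ \frac1{\sqrt\kappa}\ln\frac1c .
\end{align}

Peaceman--Rachford splitting requires the reflection $\frac2K\one\one\tr-I$, which the agents cannot apply. We replace it with a causal filter, in which $z$ denotes a delay of one period. Fix $1<a<1/\epsilon$ and define:
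\begin{align*}
T(z)=az(1-\epsilon z^{d+1})\,P\,\bigl(I-\epsilon a^2z^{d+1}P\tr P\bigr)^{-1},\qquad
\varphi(z)=\frac{1-\epsilon a^2z^{d+1}}{a(1-\epsilon z^{d+1})}.
\end{align*}
On $\one$, the filter $T$ acts as $z/\varphi$. For $|z|\le1$ and $c=\epsilon z^{d+1}$, consider the identity:
\begin{align*}
|1-cx^2|^2-x^2|1-c|^2=(1-x^2)(1-|c|^2x^2).
\end{align*}
Taking $x$ to be a singular value of $aP$ on $\one^\perp$ shows that $\|T(z)\|<1$ there. Taking $x=a$ shows that $|\varphi(z)|<1$.

By Rouch\'e's theorem, $z-\varphi(z)$ has a single, simple zero $\ell$ in the closed unit disk. Since $\varphi(0)>0$ and $\varphi(1)<1$, we have $0<\ell<1$ and $\varphi'(\ell)<1$. At $a=1/\epsilon$, the equation $z=\varphi(z)$ is~\eqref{eq:lambda} with $r=d+1$. Hence $\ell\to\lambda_{\tau-1}$ as $a\uparrow1/\epsilon$.

\begin{lemma}[Reflection filter]\label{lem:filter}
Let $b(z)=(z-\ell)/(1-\ell z)$ and $\ell<\rho<1$. Under Assumption~\ref{as:mat}, there is a function $G(z)=\sum_jG_jz^j$, analytic on the closed unit disk, such that:
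\begin{align*}
\|G(z)\|\le1\ \text{ for }|z|=1,\qquad G_0=-\ell I,\qquad G(\rho)=b(\rho)\bigl(\tfrac2K\one\one\tr-I\bigr).
\end{align*}
The filter $G(\rho z)$ can be run on the schedule of Lemma~\ref{lem:pipe}, with scalars that depend only on $\tau,\epsilon,a,\rho$.
\end{lemma}
\begin{IEEEproof}
Put $\psi=\varphi/(z-\varphi)$ and $F=(I-T)^{-1}+\psi I$. Then $F\one=0$ and $F(0)=0$. Define:
\begin{align*}
h(z)=\omega\,\frac{(z-\ell)(1-\ell z)}{(z-\rho)(1-\rho z)},\qquad G=b\,\bigl(2(I+hF)^{-1}-I\bigr),
\end{align*}
where $\omega>0$ is chosen below. Then $G\one=b\one$ and $G_0=-\ell I$.

Now restrict to $\one^\perp$. The only pole of $F$ in the closed disk is $\ell$, and its residue $\ell I/(1-\varphi'(\ell))$ is a positive multiple of $I$. Since $\ell<\rho$, we can choose $\omega>0$ so that $hF=-I$ at $z=\ell$. The function
\begin{align*}
Q(z)=\frac{z-\rho}{z-\ell}\,(I+hF)
\end{align*}
is then analytic on the closed disk.

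On the unit circle, $h>0$ and $\operatorname{Re}\psi>-\frac12$, while the Hermitian part of $(I-T)^{-1}$ exceeds $\frac12I$. So $hF$ has positive definite Hermitian part there, which gives $\|G\|\le1$. It also makes $I+thF$ invertible on the circle for $0\le t\le1$. Hence $\det Q$ has winding number zero, and $Q$ is invertible throughout the disk. It follows that
\begin{align*}
G=2\,\frac{z-\rho}{1-\ell z}\,Q^{-1}-bI
\end{align*}
is analytic, with $G(\rho)=-b(\rho)I$ on $\one^\perp$.

Finally, for a stream $y$ we have $(I+hF)^{-1}y=u-Tu$, where $u$ solves:
\begin{align*}
(1+h\psi+h)\,u=y+(1+h\psi)\,Tu .
\end{align*}
This recursion is causal, because $T(0)=0$ and $1+h\psi+h=1$ at $z=0$. Its only nonlocal part is $Tu$. With $z$ replaced by $\rho z$, that part is computed by:
\begin{align*}
p_n=Pq_{n-1},\qquad q_n=u_n+\epsilon a^2\rho^{d+1}P\tr p_{n-d},\qquad (Tu)_n=a\rho\,(p_n-\epsilon\rho^{d+1}p_{n-d-1}),
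\end{align*}
which has the form required by Lemma~\ref{lem:pipe}.
\end{IEEEproof}

For the lower bound we first build a model problem on $\mathbb R^K\times\mathbb R^K$ from the network of Lemma~\ref{lem:net}. Write each vector as $\xi=\xi_c+(x,-x)/\sqrt2$, where $x\perp\one$ and $\xi_c$ is orthogonal to all such pairs $(x,-x)$. We call $\xi_c$ the consensus part and $x$ the disagreement part. Let $\mathsf A_i$ keep $\xi_c$ and replace $x$ by $A_ix$.

\begin{lemma}[Model problem]\label{lem:model}
Suppose $K_{n+1}\ge1$. There are a symmetric matrix $H$ with spectrum in $[\nu,\delta]$, a vector $\xi^o$ with no disagreement part, and a vector $\eta^o$ with no consensus part, for which the following holds. Run any fixed-coefficient method with $\mathsf A_i$ in place of $\mathcal A_i$ and $\mathsf g(\xi)=H(\xi-\xi^o)+\eta^o$ in place of $\grad$. Its output $\xi$ after $n$ periods satisfies:
\begin{align}\label{eq:model}
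\frac{\|\xi-\xi^o\|^2}{\|\xi^o\|^2+\gamma^2\|\eta^o\|^2}\ \ge\ \frac{(1-\theta^2)\,m_0}{10K}\Bigl(\frac{K_{n+1}}K\Bigr)^{1/\sqrt\kappa}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Number the agents so that every $\mathcal I_i$ is an initial segment, and let $\mathsf e_j$ be the standard basis. The Helmert vectors $\chi_1,\dots,\chi_{K-1}$ form an orthonormal basis of $\one^\perp$. They are defined by:
\begin{align*}
\chi_j\tr f=c_j\Bigl(\frac{f_{j+1}+\dots+f_K}{K-j}-f_j\Bigr),\qquad c_j=\sqrt{\frac{K-j}{K-j+1}}.
\end{align*}
Let $\gamma H$ fix $(\one,0)$ and $(0,\mathsf e_K)$. On the plane with basis $(\chi_j,0),(0,\mathsf e_j)$, let it act as:
\begin{align*}
\frac1{1-\theta^2}\begin{bmatrix}1+\theta^2&-2\theta\\-2\theta&1+\theta^2\end{bmatrix}.
\end{align*}
This block has eigenvalues $\kappa^{\pm1/2}$, so $H$ has the required spectrum. The block maps $(\theta,1)$ to $(-\theta,1)$.

Define $f$ backwards by $f_K=1$ and $\chi_j\tr f=\theta f_j$, and let $\bar f$ be its mean. Then $\gamma H(f,f)=(-f,f)+2\bar f(\one,0)$. Obtain $f'\perp\one$ from $f$ by subtracting $K\bar f/m_0$ on level $0$. We set $\xi^o=(f,f)$ and $\gamma\eta^o=(-f',f')$.

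Let $\mathcal H_j$ be the space of pairs $(p,q)$ for which $p$ is constant and $q$ is zero on $\{j+1,\dots,K\}$. For $j<K$, it is spanned by $(\one,0)$ and the first $j$ planes, so $H$ preserves it. Moreover:
\begin{align*}
\gamma\,\mathsf g(0)=(f-f',\,f'-f)-2\bar f(\one,0)\in\mathcal H_{m_0}.
\end{align*}
Hence $\mathsf g$ and its resolvents preserve $\mathcal H_j$ for $m_0\le j<K$.

Next, $\mathsf A_i(p,q)=(p+u,q-u)$ with $u=\frac12(A_i-I)(p-q)$. No active link leaves $\mathcal I_i$, so $u$ vanishes outside $\mathcal I_i$ whenever $p-q$ is constant there. Thus $\mathsf A_i$ preserves $\mathcal H_{|\mathcal I_i|}$. By Lemma~\ref{lem:net}, the output lies in $\mathcal H_j$ for $j=K-K_{n+1}$. Its second component vanishes beyond index $j$, and so:
\begin{align*}
\|\xi-\xi^o\|\ \ge\ r_j\triangleq\frac{f_{j+1}+\dots+f_K}{\sqrt{K-j}}.
\end{align*}

The definition of $f$ gives $r_{l-1}/r_l=c_l+(1-c_l^2)/(c_l+\theta)=(1+c_l\theta)/(c_l+\theta)$. By~\eqref{eq:tanh}:
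\begin{align*}
r_j^2\ \ge\ r_0^2\prod_{l=1}^jc_l^{2/\sqrt\kappa}=r_0^2\,(K_{n+1}/K)^{1/\sqrt\kappa}.
\end{align*}
Parseval's identity gives $\|f\|^2\le r_0^2+\theta^2\|f\|^2$. Also $\|f'\|\le2\sqrt{K/m_0}\,\|f\|$, so the denominator in~\eqref{eq:model} is at most $10(K/m_0)\|f\|^2$. These three estimates prove the claim.
\end{IEEEproof}

\begin{theorem}[Learning rate]\label{thm:opt}
For all $\tau\ge3$, $0<\epsilon<1$ and $\kappa\ge1$, the optimal error of fixed-coefficient methods under Assumptions~\ref{as:mat} and~\ref{as:cost} satisfies:
\begin{align*}
\lambda_{\tau-2}^{\,1/\sqrt\kappa}\ \le\ \liminf_{n\to\infty}\,(E_n^{\rm opt})^{1/n}\ \le\ \limsup_{n\to\infty}\,(E_n^{\rm opt})^{1/n}\ \le\ \frac{\lambda_{\tau-1}+\theta}{1+\lambda_{\tau-1}\theta}.
\end{align*}
The upper bound needs two combination steps per iteration and one resolvent step per period.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} Take any $\rho<1$ that exceeds the right-hand side. Choose $a$ so close to $1/\epsilon$ that $\theta_1\triangleq b(\rho)>\theta$. With $G_j$ acting as $G_j\otimes I_M$, define network vectors $w_n$ by:
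\begin{align*}
x_n=w_n+\gamma\grad(w_n),\qquad y_n=w_n-\gamma\grad(w_n),\qquad \theta_1x_n=\sum_{j=0}^n\rho^jG_jy_{n-j}.
\end{align*}
Since $G_0=-\ell I$, solving for $w_n$ is a resolvent step with:
\begin{align*}
c=\gamma\,\frac{\theta_1-\ell}{\theta_1+\ell}>\gamma\,\frac{\theta-1}{\theta+1}=-\frac1\delta .
\end{align*}
By Lemma~\ref{lem:filter}, $w_n$ is available after $n$ periods.

Let $x^o$ and $y^o$ be the values of $x$ and $y$ at $\one\otimes w^o$, and let tildes denote deviations from these optimal values. The gradients at $w^o$ sum to zero. Hence $\theta_1x^o=G(\rho)y^o$, and $\|y^o\|^2$ is the denominator in~\eqref{eq:err}. Setting $\widetilde y_n=-y^o$ for $n<0$, we obtain:
\begin{align*}
\theta_1\rho^{-n}\widetilde x_n=\sum_{j\ge0}G_j\,\rho^{-(n-j)}\widetilde y_{n-j}.
\end{align*}

The gradient deviation $\widetilde g$ obeys $(\nu+\delta)\widetilde g\tr\widetilde w\ge\nu\delta\|\widetilde w\|^2+\|\widetilde g\|^2$~\cite[Thm.~2.1.12]{nesterov}. Expanding the squares gives $\|\widetilde y_n\|\le\theta\|\widetilde x_n\|$ and $\|\widetilde w_n\|\le\|\widetilde x_n\|$ for $n\ge0$. Causality, Parseval's identity and $\|G\|\le1$ now yield:
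\begin{align*}
\theta_1^2\sum_{j=0}^n\rho^{-2j}\|\widetilde x_j\|^2\le\frac{\rho^2}{1-\rho^2}\|y^o\|^2+\theta^2\sum_{j=0}^n\rho^{-2j}\|\widetilde x_j\|^2 .
\end{align*}
Thus $E_n^{\rm opt}\le\rho^{n+1}\bigl[(1-\rho^2)(\theta_1^2-\theta^2)\bigr]^{-1/2}$.

\emph{Lower bound.} Fix a method. We realize the model problem as a limit of actual networks. The agents are the tuples $k=(k_1,\dots,k_L)\in\{1,\dots,K\}^L$, and the combination matrices are $A_i^{\otimes L}$. These are nonnegative and satisfy Assumption~\ref{as:mat}, since singular values multiply under Kronecker products. Define:
\begin{align*}
U_k\xi=\bigl(\xi_c,\ \sqrt{K/L}\,x_{k_1},\ \dots,\ \sqrt{K/L}\,x_{k_L}\bigr)\in\mathbb R^{2K+L}.
\end{align*}
A combination step maps $\mathrm{col}\{U_k\xi\}$ to $\mathrm{col}\{U_k\mathsf A_i\xi\}$. For a uniformly random agent $k$, the vector $U_k\xi$ has mean $(\xi_c,0)$ and mean squared norm $\|\xi\|^2$.

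By the law of large numbers, $U_k\tr U_k\to I$ in mean square as $L\to\infty$. Let $O_k$ be an isometry with $U_k=O_k(U_k\tr U_k)^{1/2}$. Then $\|U_k-O_k\|\le\|U_k\tr U_k-I\|$ also tends to zero in mean square.

Give agent $k$ the quadratic cost with:
\begin{align*}
\nabla J_k(w)=H_k(w-w^o)+U_k\eta^o,\qquad H_k=O_kHO_k\tr+\nu(I-O_kO_k\tr),
\end{align*}
where $w^o=(\xi^o,0)=U_k\xi^o$. Assumption~\ref{as:cost} holds. The point $w^o$ is the minimizer, because $U_k\eta^o$ has mean zero.

Since $H_kO_k=O_kH$, we have $\nabla J_k(U_k\xi)=U_k\mathsf g(\xi)+o(1)$ in mean square, for each fixed $\xi$. The gradients and resolvents are Lipschitz with constants independent of $L$, so the corresponding relation holds for resolvents too. By induction over the finitely many instructions, the output is $U_k\xi+o(1)$, where $\xi$ is the output in the model problem.

The square of~\eqref{eq:err} therefore tends to the left side of~\eqref{eq:model} as $L\to\infty$. Letting $N\to\infty$ with~\eqref{eq:light} gives:
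\begin{align*}
(E_n^{\rm opt})^2\ \ge\ \tfrac1{10}(1-\theta^2)(1-\lambda^2)\,\lambda^{2(n+1)/\sqrt\kappa},
\end{align*}
which completes the proof.
\end{IEEEproof}

\section{Numerical Values and Discussion}

The optimal averaging factor $\lambda_{\tau-2}$, computed from~\eqref{eq:lambda}, takes the following values.
\begin{center}
\begin{tabular}{c|ccc}
 & $\epsilon=0.6$ & $\epsilon=0.9$ & $\epsilon=0.99$\\\hline
$\tau=3$ & 0.333 & 0.627 & 0.868\\
$\tau=4$ & 0.451 & 0.718 & 0.904\\
$\tau=15$ & 0.599 & 0.866 & 0.961
\end{tabular}
\end{center}

For long, accurate sequences there is almost nothing to gain. Equation~\eqref{eq:lambda} gives $\epsilon-\epsilon^{\tau-2}\le\lambda<\epsilon$. In the range $\epsilon<3/5$ of~\cite{source}, no protocol improves the worst-case factor $\epsilon$ of plain cycling by more than $(3/5)^{\tau-2}$.

For short, inaccurate sequences the gain is large. With $\tau$ fixed and $\epsilon\to1$, we have $\ln(1/\lambda)\sim\sqrt{2(1-\epsilon)/(\tau-2)}$. This changes the trade-off between $\tau$ and $\epsilon$ suggested in~\cite{source}. Under plain cycling, the pair $(\tau,\epsilon)=(15,0.9)$ guarantees a better exponent per iteration than $(4,0.99)$, namely $0.0070$ against $0.0025$. The optimal exponents $\ln(1/\lambda)/\tau$ are $0.0096$ and $0.0251$, so the ranking reverses.

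For learning, write $\sigma_r=\ln(1/\lambda_r)$. By Theorem~\ref{thm:opt} and~\eqref{eq:tanh}, the optimal exponent per period lies between:
\begin{align*}
\frac{2\tanh(\sigma_{d+1}/2)}{\sqrt\kappa}\qquad\text{and}\qquad\frac{\sigma_d}{\sqrt\kappa}.
\end{align*}
Equation~\eqref{eq:lambda} reads $\tanh(\sigma_r/2)\tanh(r\sigma_r/2)=(1-\epsilon)/(1+\epsilon)$, so monotonicity gives $\frac d{d+1}\sigma_d\le\sigma_{d+1}\le\sigma_d$. Since $x/\tanh x\le1+x^2/3$, the ratio of the two bounds is at most $(1+1/d)(1+\sigma_d^2/12)$. This tends to one as $\tau\to\infty$ and $\epsilon\to1$, uniformly in $\kappa$. For $\epsilon=0.6$ and the length $\tau=15$ simulated in~\cite{source}, the exponent lies between $0.500/\sqrt\kappa$ and $0.513/\sqrt\kappa$.

The assumptions of~\cite{source} include primitive matrices and bounded gradient heterogeneity, both of which are dropped in~\cite{journal}. For fixed-coefficient methods, our lower bounds extend to primitive matrices by continuity: replace $A_i$ with $(1-t)A_i+\frac tK\one\one\tr$ and let $t\downarrow0$. Averaging corresponds to $J_k(w)=\frac12(w-x_k)^2$, which has bounded heterogeneity. The hard costs in Theorem~\ref{thm:opt} do not.

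Our hard networks grow with the horizon $n$. Our algorithms assume exact arithmetic and store $\mathcal O(\tau)$ vectors per agent. We do not address the steady-state error caused by gradient noise.

\section{Conclusion}

For symmetric, nonexpansive approximate FTC sequences with $\tau\ge3$, equation~\eqref{eq:lambda} gives the exact worst-case averaging rate, and the communication budget of Aug-DGM suffices to attain it. For strongly convex learning with fixed-coefficient methods, the same quantity gives the leading constant of the optimal exponent as $\tau\to\infty$ and $\epsilon\to1$. The exact learning rate at fixed $(\tau,\epsilon)$ remains open, and our two bounds separate as $\epsilon\to0$.

\end{document}
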